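\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\Len}{Len}
\numberwithin{equation}{section}

\begin{document}

\title[Length of the Path of Potentials]{Entropic Optimal Transport:\\ Length of the Path of Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Schr\"odinger potentials of entropic optimal transport are strongly compact in $L^1$ as the regularization $\eps$ vanishes. We determine how far this compactness can be quantified in terms of the support sizes alone. If the cost has values in $[0,1]$ and the marginals have at most $n$ and $m\ge n$ atoms, the path traced by the potentials for $\eps\in(0,\infty)$ has $L^1$-length $O(n\min\{m,n^2\}\log n)$, whatever the masses. An arbitrary second marginal is included as $m=\infty$. We construct examples, with very uneven masses, showing that this bound is optimal up to a power of $\log n$, as is the resulting bound on packing numbers at a scale of order $1/\log n$. Thus the worst-case length is $n^{2+o(1)}$ for two marginals with $n$ atoms and $n^{3+o(1)}$ in the semi-discrete case.
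\end{abstract}

\keywords{Optimal Transport; Entropic Regularization; Schr\"odinger potentials; Max-balancing}
\subjclass[2020]{49Q22; 90C25}
\maketitle

\section{Introduction and Main Result}

Consider Polish probability spaces $(\X,\mu)$ and $(\Y,\nu)$, their set of couplings $\Pi(\mu,\nu)$, and a measurable cost $c:\X\times\Y\to[0,1]$. For $\eps>0$, the entropic optimal transport problem
\[
I_\eps:=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\eps H(\pi|\mu\otimes\nu),
\]
where $H(\cdot|\cdot)$ is the relative entropy, has a unique minimizer $\pi_\eps$. It is given by
\begin{equation}\label{eq:density}
\frac{d\pi_\eps}{d(\mu\otimes\nu)}=e^{(F_\eps-c)/\eps},\qquad F_\eps(x,y)=f_\eps(x)+g_\eps(y).
\end{equation}
The functions $f_\eps,g_\eps$ are the Schr\"odinger potentials. Their sum $F_\eps$ is determined by the requirement that \eqref{eq:density} define a coupling, and $\int F_\eps\,d(\mu\otimes\nu)=I_\eps\in[0,1]$; see \cite{NW}. We write $\|\cdot\|$ for the norm of $L^1(\mu\otimes\nu)$. Under the normalization $\int f_\eps\,d\mu=\int g_\eps\,d\nu$, the distance $\|f_\eps-f_{\eps'}\|_{L^1(\mu)}+\|g_\eps-g_{\eps'}\|_{L^1(\nu)}$ lies between $\|F_\eps-F_{\eps'}\|$ and three times that number, so it suffices to study~$F_\eps$.

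Nutz and Wiesel \cite[Theorem~1.1]{NW} proved, for all continuous integrable costs, that the potentials are strongly compact in $L^1$ as $\eps\to0$ and that their cluster points are Kantorovich potentials. On finite spaces the whole family converges, by a result of Cominetti and San Mart\'in \cite{CSM}. Neither result says how large the compact set can be, or how far the potentials can travel before they settle. Both are controlled by the length
\[
\Len(\mu,\nu,c):=\sup\Big\{\sum_{k=1}^{r}\|F_{\eps_k}-F_{\eps_{k-1}}\|:\ r\ge1,\ \eps_0>\dots>\eps_r>0\Big\}.
\]
Indeed, call a set \emph{$\delta$-separated} if its elements have pairwise distances at least $\delta$. A $\delta$-separated subset of $\{F_\eps:\eps>0\}$ has at most $1+\Len(\mu,\nu,c)/\delta$ elements. By contrast, if $\mu$ has $n$ atoms, the boundedness of $f_\eps\in\R^n$ only gives a packing bound exponential in $n$.

We say that $(\mu,\nu,c)$ is an \emph{instance of size $(n,m)$} if $0\le c\le1$ and $\mu,\nu$ are supported on at most $n$ and $m$ points, respectively. For $m=\infty$ there is no restriction on $\nu$. Throughout, $C$ denotes absolute constants whose values may change between occurrences. Our main result identifies the worst case up to logarithmic factors.

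\begin{theorem}\label{thm:main}
Let $2\le n\le m\le\infty$ with $n$ finite, and set $N:=n\min\{m,n^2\}$.
\begin{itemize}
\item[(a)] Every instance of size $(n,m)$ satisfies $\Len(\mu,\nu,c)\le CN\log n$.
\item[(b)] If $n\ge C$, there is an instance of size $(n,m)$ for which $\{F_\eps:\eps>0\}$ has a $(C\log n)^{-1}$-separated subset with at least $N/(C\log^5n)$ elements. In particular,
\[
\Len(\mu,\nu,c)\ge \frac{N}{C\log^6n}.
\]
\item[(c)] For every $\kappa>0$ there are $\delta>0$ and $n_0$, depending only on $\kappa$, such that if $n\ge n_0$, some instance of size $(n,m)$ has a $\delta$-separated subset of $\{F_\eps:\eps>0\}$ with at least $Nn^{-\kappa}$ elements.
\end{itemize}
\end{theorem}

For bounded costs, part~(a) upgrades compactness to finite length as soon as one marginal is finitely supported. In particular $F_\eps$ then converges, whether or not the Kantorovich potentials are unique. Parts~(b) and~(c) show that no power of $n$ can be saved, even if one only counts potentials at a small fixed distance. The worst case grows linearly with the size of the second marginal until $m\approx n^2$, and then saturates. The examples can be realized with the quadratic cost (Remark~\ref{rk:quadratic}). Their masses have extremely different magnitudes, which is unavoidable (Remark~\ref{rk:rational}). We do not determine the correct power of $\log n$.

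The closest earlier result is due to Schmitzer \cite[Theorem~20]{Sch}, who was motivated by $\eps$-scaling in Sinkhorn's algorithm. For marginals on $n$ points whose masses are multiples of $1/M$, it bounds the change of the potentials between $\eps$ and any $\eps'<\eps$ by $O(\eps n\log(nM))$. Weed \cite{Weed} quantifies the convergence of the primal cost in terms of the suboptimality gap of the linear program. In the semi-discrete setting with quadratic cost, rates for the potentials are given in \cite{ANS,Del}, and \cite{Del} also bounds their derivative in $\eps$; these results require a regular density and involve the masses of the atoms. Without discreteness, the couplings $\pi_\eps$ can fail to converge \cite{Gw}. We are not aware of an earlier bound on the length that is uniform in the masses, or of an earlier superlinear lower bound.

The two factors of $N$ have separate origins. While $\eps$ is halved, the potentials travel a distance $O(n)$, and in effect they can do so on only $O(\min\{m,n^2\}\log n)$ dyadic scales. Counting scales in this way is in the spirit of Tardos \cite{Tar} and Vavasis and Ye \cite{VY}. The difficulty in the lower bound is to attain both factors at once: almost all atoms are needed to reach full speed on one scale, so the same atoms must be used again on every scale. We work in a limit where the Schr\"odinger equations turn into the max-balancing problem of Schneider and Schneider \cite{SS}. Such tropical limits were used in \cite{ABGJ} to construct complicated central paths for the logarithmic barrier. In this limit we build a network that reads the digits of $\eps$, much like a multistage analog-to-digital converter. It is driven by only a few light atoms of $\nu$, and only these have to be replaced from one scale to the next.

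Section~\ref{se:aux} contains three lemmas. The examples are constructed in Section~\ref{se:lower} and the upper bound is proved in Section~\ref{se:upper}. Section~\ref{se:remarks} comments on the form of the examples.

\section{Auxiliary Results}\label{se:aux}

The first lemma is the only analytic input to the lower bound. Let $\X,\Y$ be finite, let $h:\Y\to\X$, and let $c:\X\times\Y\to\R$ satisfy $c(h(y),y)=0$. For $K=1,2,\dots$, let $\nu_K$ be a probability with full support on $\Y$ and let $\mu_K=h_\#\nu_K$. Let $\eps_K\to0$ be such that
\[
\theta(y):=\lim_{K\to\infty}-\eps_K\log\nu_K(y)\in[0,\infty]
\]
exists for all $y$, and suppose that $h$ maps $\{\theta=0\}$ onto $\X$. Set $\Y'=\{\theta<\infty\}$. Given $\varphi:\X\to\R$, define for $x\in\X$ and $y\in\Y'$
\[
\varphi^c(y)=\min_{x'}[c(x',y)-\varphi(x')],\qquad I(x,y)=\theta(y)+c(x,y)-\varphi(x)-\varphi^c(y).
\]
We view each pair $(x,y)\in\X\times\Y'$ with $x\ne h(y)$ as an \emph{arc} from $x$ to $h(y)$ with \emph{level} $I(x,y)$. All cycles in this paper are directed and simple.

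\begin{lemma}\label{le:limit}
Suppose that
\begin{itemize}
\item[(i)] every arc has positive level and lies on a cycle in which no arc has a larger level;
\item[(ii)] whenever $0<\theta(y)<\infty$, there is a cycle with levels at most $\theta(y)$ which consists of one arc $(x,y)$ and of arcs $(x',y')$ with $\theta(y')=0$.
\end{itemize}
Then the potentials $(f_K,g_K)$ for $(\mu_K,\nu_K,c,\eps_K)$ satisfy $f_K(x)-f_K(x')\to\varphi(x)-\varphi(x')$ for all $x,x'\in\X$.
\end{lemma}

\begin{proof}
We suppress the index $K$. We first construct, for large $K$, a measure $\hat\pi$ on $\X\times\Y'$ with marginals $h_\#(\nu|_{\Y'})$ and $\nu|_{\Y'}$ such that $-\eps\log\hat\pi\to I$. Let
\[
\zeta=(|\X||\Y|)^{-1}\min_{y\in\Y'}\nu(y)e^{\theta(y)/\eps},
\]
so that $\eps\log\zeta\to0$. For each arc $(x,y)$, add the mass $\zeta e^{-I(x,y)/\eps}$ to all arcs of its cycle from~(i). If $\theta(y)>0$, also put $\zeta e^{-I(h(y),y)/\eps}$ at $(h(y),y)$. As $I(\cdot,y)\ge\theta(y)$, the column $y$ has so far received at most $\nu(y)$.

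If $\theta(y)>0$, complete that column to mass $\nu(y)$ by adding the missing amount along the cycle from~(ii). If $\theta(y)=0$, the column has then received an exponentially small mass, and we complete it at $(h(y),y)$. Here $I(h(y),y)=0$, because $\min_xI(x,y)=0$ and arcs have positive levels. No pair has received mass of larger exponential order than $e^{-I/\eps}$, so $-\eps\log\hat\pi\to I$. The masses on the arcs form a circulation, which gives the first marginal.

The normalized potentials are bounded. Along a subsequence, $f-\varphi$ and $\varphi^c-g$ converge, and their limits define a function $k$ on the disjoint union $\X\sqcup\Y'$. We must show that $k$ is constant. The entropic optimizer $\pi$ satisfies $\eps\log(\pi/\hat\pi)(x,y)\to k(x)-k(y)$. Let $A\sqcup B$ be the set where $k$ is maximal, and put
\[
E_+=A\times(\Y'\setminus B),\qquad E_-=(\X\setminus A)\times B.
\]
Then $\hat\pi=o(\pi)$ on $E_+$ and $\pi=o(\hat\pi)$ on $E_-$. Both $\pi(E_+)-\pi(E_-)$ and $\hat\pi(E_+)-\hat\pi(E_-)$ are within $\nu(\Y\setminus\Y')$ of $\mu(A)-\nu(B)$. Subtracting, we find
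\[
(1-o(1))\big(\pi(E_+)+\hat\pi(E_-)\big)\le2\nu(\Y\setminus\Y').
\]
The right-hand side is $o(e^{-a/\eps})$ for every $a$, whereas all entries of $\pi$ and $\hat\pi$ on $\X\times\Y'$ have finite exponential order. Hence $E_+\cup E_-=\emptyset$, which means that $k$ is constant.
\end{proof}

The next two lemmas serve the upper bound.

\begin{lemma}\label{le:entropy}
On a probability space, let $u$ take values in $(0,1)$ and $\sigma$ in $\{\pm1\}$, with $\int\sigma u=0$. Set $W=\int u(1-u)$ and $U=\|u\|_{L^2}$. Then
\[
\frac1W\Big|\int\sigma\,u(1-u)\log\frac{1-u}{u}\Big|\le3+4\log\frac UW.
\]
\end{lemma}

\begin{proof}
Let $v=u(1-u)$ and $\rho=U/W\ge1$. As $|\log\frac{1-u}u|\le\log\frac1v$, Jensen's inequality for the density $v/W$ bounds the left-hand side by $\log(1/W)$. This suffices if $\rho^4W\ge1$. Otherwise, we multiply the identity
\[
v\log\frac{1-u}{u}+u\log W=-v\log\frac vW+2v\log(1-u)+u^2\log W
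\]
by $\sigma/W$ and integrate. The term $u\log W$ drops out. By Jensen's inequality and $x\log x\ge-1/e$,
\[
\int\frac vW\Big|\log\frac vW\Big|\le1+\log\int\frac{v^2}{W^2}\le1+2\log\rho.
\]
Since $v|\log(1-u)|\le u^2$, the last two terms contribute at most $(2+\log\frac1W)\rho^2W\le(2+\log\frac1W)\sqrt W\le2$.
\end{proof}

Now let $\X=\{1,\dots,n\}$ with masses $\mu_i>0$, and let $0\le c\le1$. The function $g_\eps$ depends on $y$ only through the vector $c(\cdot,y)$. Replacing $\nu$ by the law of that vector, we may assume that $\Y\subset[0,1]^n$ is compact and $c(i,y)=y_i$. Fix an optimal coupling $\pi_0$ for the unregularized problem and write
\begin{equation}\label{eq:notation}
\nu_i=\pi_0(\{i\}\times\cdot\,),\qquad \ell_i(y)=\frac{F_\eps(i,y)-c(i,y)}{\eps},\qquad P_i(y)=\mu_ie^{\ell_i(y)}.
\end{equation}
Thus $\sum_iP_i=1$ and $\int P_i\,d\nu=\mu_i$. The next lemma compares $\pi_\eps$ with $\pi_0$ along cycles, as in~\cite{BGN}.

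\begin{lemma}\label{le:proximity}
For all $i$ and $t\in(0,1]$, we have $\nu_i\{P_i<(t/2n^3)^n\}<t$.
\end{lemma}

\begin{proof}
Let $\tau=t/(2n^3)$ and suppose that $G=\{P_i<\tau^n\}$ satisfies $\nu_i(G)\ge t$. Then $\int_GP_j\,d\nu_i\ge t/(2n)=n^2\tau$ for some $j\ne i$. The matrix $q_{kl}=\int P_l\,d\nu_k$ is a circulation, as its row and column sums both equal $\mu$. Consider the set of indices that can be reached from $j$ through entries $q_{kl}\ge\tau$. Its outflow is less than $n^2\tau\le q_{ij}$, so it contains $i$.

We thus obtain a cycle through $(i,j)$ with entries at least $\tau$. For each step $(k,l)$ of the cycle, choose $y^k\in\spt\nu_k$ with $P_l(y^k)\ge\tau$, taking $y^i\in G$. The support of $\pi_0$ is $c$-cyclically monotone \cite[Theorem~5.10]{Vil}, so $\sum c(k,y^k)\le\sum c(l,y^k)$. The potentials and masses cancel around the cycle, and therefore
\[
P_i(y^i)\ge\prod P_k(y^k)\ge\prod P_l(y^k)\ge\tau^n.
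\]
This contradicts $y^i\in G$.
\end{proof}

\section{Proof of the Lower Bounds}\label{se:lower}

A \emph{network} is a finite directed graph with a distinguished node $0$. Each arc is either \emph{ordinary} and has a real cost, or is a \emph{source} and has a prescribed level. Given a function $\varphi$ on the nodes, the level of an ordinary arc $(u,v)$ is
\[
\operatorname{cost}(u,v)-\varphi(u)+\varphi(v).
\]
An arc of level $\lambda$ should be thought of as carrying the flow $e^{-\lambda/\eps}$. An arc is \emph{balanced} if it lies on a cycle in which no arc has a larger level; for a source, we require in addition that the other arcs of the cycle be ordinary. We call $\varphi$ balanced if all arcs are. We shall use two evident facts.
\begin{itemize}
\item[(B1)] The ordinary arcs of a path of constant level $\lambda$ are balanced if there is a return path with levels at most $\lambda$.
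\item[(B2)] If the arcs of level at most $\lambda$ connect all nodes strongly, every ordinary arc of level at least $\lambda$ is balanced.
\end{itemize}

Unless stated otherwise, each node $v\ne0$ that we create comes with a \emph{mirror} node $\bar v$, and each arc $(u,v)$ with an arc $(\bar v,\bar u)$ of the same cost or prescribed level. Here $\bar0=0$ and $\bar{\bar v}=v$. We always set $\varphi(\bar v)=-\varphi(v)$. Mirror arcs then have equal levels, and only one of the two copies needs to be checked.

The first construction converts a small change in the levels of a few sources into many large changes of~$\varphi$.

\begin{lemma}\label{le:converter}
Let $d\ge8$ and $Q\ge2$ be integers, let $H=2^9d^2$, and let
\[
T=\{(k+\tfrac12)Q^{-d}:\ k=0,\dots,Q^d-1\}.
\]
For any $\alpha_1,\dots,\alpha_d\in[\frac12,1]$ there is a strongly connected, mirror symmetric network with at most $Cd^4Q^{d+1}$ nodes, without loops or parallel ordinary arcs, which has the following properties.
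\begin{itemize}
\item[(i)] Its sources form $d$ groups. Group $i$ consists of $Q+1$ arcs starting at $0$ and their mirror images. At time $t\in T$ these have level $6H(2i-1)+\alpha_it$. The costs do not depend on $t$.
\item[(ii)] For each $t\in T$ there is a balanced $\varphi_t$ whose values and levels are bounded in modulus by $13dH$.
\item[(iii)] There are nodes $z_t$, $t\in T$, with $\varphi_t(z_t)\ge2d^2$ and $\varphi_t(z_{t'})\le-2d^2$ for $t'\ne t$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1.} We build the network in layers $k=0,\dots,2d$. The costs and levels stated below for layer $k$ are understood to be increased by $6Hk$. All stated costs, and all values of $\varphi=\varphi_t$, will lie in $[-H,H]$, and the stated source levels in $[0,1]$. Hence the stated levels lie in $[-3H,3H]$. This gives the bounds in~(ii) and shows that the levels in a layer are at least those in all earlier layers. Every new node will lie on a path between old nodes, so the network stays strongly connected. When applying (B1) and (B2) to a layer, we may thus pass freely between old nodes.

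Let $\mathcal J_i$ be the partition of $[0,1)$ into $Q^i$ half-open intervals of equal length, and let $H_i=(1-4/d)^iH$. As $d\ge8$, we have $H_i\ge2^{-8}H=2d^2$ for $i\le d$. Layer $2i$ will contain nodes $z_J$, $J\in\mathcal J_i$, such that
\begin{equation}\label{eq:selector}
\varphi_t(z_J)\ge H_i\quad\text{if }t\in J,\qquad\varphi_t(z_J)\le-H_i\quad\text{if }t\notin J.
\end{equation}
For $i=d$ this gives~(iii). Layer $0$ has the node $z=z_{[0,1)}$ and arcs $(0,z)$, $(z,0)$ of costs $-H$, $H$. It is balanced by $\varphi(z)=H$.

Suppose that layer $2i-2$ has been built. Write $G=H_{i-1}$ and set
\[
A=(1-3/d)G+1,\qquad M=8HQ^d.
\]
Since $G/d\ge2d\ge d+5$,
\begin{equation}\label{eq:room}
A+d+2\le(1-2/d)G-2.
\end{equation}

\emph{Step 2.} Layer $2i-1$ contains one copy of the following structure for each $a\in\{0,\dots,Q\}$. There is a node $o=o_a$, a source $(0,o)$ of level $\theta=\alpha_it$, and ordinary arcs $(0,o)$ and $(o,0)$ of cost $A$. There is a chain $o=v_0,v_1,\dots,v_M=0$ of \emph{direct} arcs of cost $1$. For each $l$, there is also a \emph{detour} from $v_{l-1}$ to $v_l$, made of $d$ arcs of cost $0$ through new nodes. Its first and last interior nodes are denoted $e_l$ and $e_l'$.

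For $J\in\mathcal J_{i-1}$, let $\tau_J=\alpha_i(\min J+aQ^{-i})\in[0,1]$. We define a route $\Gamma_J$ from $o$ to $0$. At $v_{l-1}$, it takes the direct arc if the sum of $(\operatorname{cost}-\tau_J)$ over the arcs traversed so far is nonpositive, and the detour otherwise. The sum $S_k$ over its first $k$ arcs then always lies in $[-d,1]$. For each detour \emph{not} used by $\Gamma_J$, we add the arcs $(z_J,e_l)$ and $(e'_l,\bar z_J)$ of cost~$0$.

These last arcs will block the unused detours when $t\in J$. The remaining route is so long that its level is close to $\tau_J$ regardless of $\varphi(o)$. The sign of $\varphi(o)$ will record whether this route or the source carries more flow.

\emph{Step 3.} Fix $t\in T$, let $J\in\mathcal J_{i-1}$ contain $t$, and write $\tau=\tau_J$. Let $L\ge M$ be the number of arcs of $\Gamma_J$. We define $\varphi$ on $\Gamma_J$ so that all these arcs have a common level $\lambda$. This means that
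\begin{equation}\label{eq:route}
\varphi(o)=S_L-L(\lambda-\tau)
\end{equation}
and that the $k$-th node has the value $(1-k/L)\varphi(o)+(k/L)S_L-S_k$. Note that $|\theta-\tau|\ge Q^{-d}/4$. We determine $\lambda$ by \eqref{eq:route} and
\begin{equation}\label{eq:output}
\varphi(o)=A-\theta\quad\text{if }\theta<\tau,\qquad\varphi(o)=\lambda-A\quad\text{if }\theta>\tau.
\end{equation}
In the first case $L(\lambda-\tau)=S_L-A+\theta$, and in the second $(L+1)(\lambda-\tau)=S_L+A-\tau$. Either way, $|\lambda-\tau|\le H/M=Q^{-d}/8$. Thus $\theta<\lambda$ in the first case and $\lambda<\theta$ in the second. Moreover, $-1/d\le\lambda\le2$ and $A-1\le|\varphi(o)|\le A+1$. By \eqref{eq:room},
\begin{equation}\label{eq:onroute}
|\varphi|\le(1-2/d)G-2\quad\text{on }\Gamma_J.
\end{equation}

For an unused detour, we interpolate $\varphi$ linearly along the $d$ arcs of the path $z_J,e_l,\dots,e'_l,\bar z_J$. They have the common level $-2\varphi(z_J)/d<\lambda$ and are balanced by (B1). In addition,
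\begin{equation}\label{eq:blocked}
\varphi(e_l)=-\varphi(e_l')=(1-2/d)\varphi(z_J)\ge(1-2/d)G.
\end{equation}

If $\theta<\tau$, the source and $(o,0)$ form a cycle of level $\theta<\lambda$. If $\theta>\tau$, the ordinary arc $(0,o)$ has level $\lambda$, and the source is balanced by the return path $\Gamma_J$. In both cases, the arcs of level at most $\lambda$ connect all nodes of this copy strongly with the old nodes. By (B2), it remains to check that the arcs not yet considered have level at least $\lambda$:
\begin{itemize}
\item The other ordinary arc between $0$ and $o$ has level at least $2A-1\ge2$.
\item A direct arc bypassed by $\Gamma_J$ has level $1+d\lambda\ge\lambda$.
\item The first and last arcs of an unused detour have level at least $2$, by \eqref{eq:onroute} and \eqref{eq:blocked}.
\item The arcs $(z_{J'},e_l)$ and $(e'_l,\bar z_{J'})$ with $J'\ne J$ have level at least $2$, by the same estimates and $\varphi(z_{J'})\le-G$.
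\end{itemize}

\emph{Step 4.} To build layer $2i$, let $J'\in\mathcal J_i$ be the subinterval of $J\in\mathcal J_{i-1}$ with left endpoint $\min J+aQ^{-i}$, where $0\le a<Q$. Add a path of $d-1$ arcs from $0$ to a new node $z_{J'}$, and arcs from $z_{J'}$ to $z_J$, $\bar o_a$ and $o_{a+1}$, all of cost $0$. Let
\[
b=\min\{\varphi(z_J),\varphi(\bar o_a),\varphi(o_{a+1})\}
\]
and give the $k$-th node of the path the value $kb/d$. The path and an arc to a minimizer have level $b/d$, and the other two arcs have at least this level. The layer is therefore balanced.

By \eqref{eq:selector} for $i-1$ and \eqref{eq:output}, we have $b\ge A-1$ if $t\in J'$ and $b\le-(A-1)$ otherwise. Since $\varphi(z_{J'})=(1-1/d)b$ and $(1-1/d)(A-1)\ge(1-4/d)G$, this proves \eqref{eq:selector} for $i$.

The number of nodes is at most $C(d^2QM+dQ^d)\le Cd^4Q^{d+1}$.
\end{proof}

A source will be realized by a light atom of $\nu$. Such an atom acts as a source on one scale of $\eps$ only. On later scales it becomes a cheap ordinary arc, which would disturb the network. The next proof disconnects these spent sources, using one \emph{pair} of nodes for each. This is how $n$ nodes can accommodate about $n^2$ of them.

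\begin{proposition}\label{pr:example}
There is an absolute constant $C_0$ with the following property. Let $d\ge8$ and $Q\ge2$ be integers and $C_0d^4Q^{d+1}\le n\le m$. Then there is an instance of size $(n,m)$, with finite supports, for which $\{F_\eps:\eps>0\}$ has a $(Cd)^{-1}$-separated subset with at least $Q^{d-1}\min\{m,n^2\}/(Cd)$ elements.
\end{proposition}

\begin{proof}
\emph{Step 1.} Let $\Lambda=13000\,dH$ and apply Lemma~\ref{le:converter} with $\alpha_i=(\Lambda+6H(2i-1))/(2\Lambda)$. Add $\Lambda$ to all costs and source levels, and then divide these and $\varphi_t$ by $\Lambda$. We call the result the \emph{converter}. It is still balanced, its levels lie in $[0.999,1.001]$, and $|\varphi_t|\le0.001$. The sources of group $i$ now have level
\begin{equation}\label{eq:sourcelevel}
2\alpha_i\Big(1+\frac t{2\Lambda}\Big),
\end{equation}
and the number $2d^2$ in Lemma~\ref{le:converter}(iii) becomes $\eta:=2d^2/\Lambda\ge1/(Cd)$. Set
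\[
n_1=\big\lceil10^{-4}\min\{m,n^2\}/n\big\rceil,\qquad n_2=\big\lfloor10^{-4}n/(dQ)\big\rfloor.
\]
The pairs $(r,s)\in\{1,\dots,n_1\}\times\{1,\dots,n_2\}$, in lexicographic order, are called \emph{epochs}; $r$ is the row and $s$ the column. We shall enlarge the converter by nodes and \emph{permanent} arcs, and also by \emph{timed} arcs, which are absent until a specified moment. For each epoch and each $t\in T$, we extend $\varphi_t$ to a balanced function $\varphi$.

\emph{Step 2.} For each row $r$, add a cycle of $200$ arcs from $0$ to $0$ through new nodes, and let $u_r$ be its midpoint. The first arc has cost $13$, the last has cost $7$, and the others have cost $0$. Just before row $r$ begins, a timed arc of cost $7$ appears parallel to the first arc. Just after the row ends, a timed arc of cost $1$ appears parallel to the last.

Choose $\varphi$ so that the cheapest version of the cycle has constant level. Before, during and after row $r$, this level is $0.1$, $0.07$ and $0.04$, respectively. Hence
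\[
\varphi(u_r)=0\quad\text{during row }r,\qquad\varphi(u_r)=-3\quad\text{otherwise.}
\]
On the cycle $|\varphi|\le13$, and the superseded arcs have level at least $6$.

\emph{Step 3.} Remove each source $(0,o)$ of the converter and replace it as follows, and likewise for its mirror image. For every column $s$, add nodes $p_s,q_s$ and permanent arcs
\[
(0,p_s),\quad(p_s,q_s),\quad(q_s,o)\qquad\text{of costs}\qquad1.6,\quad1,\quad1.
\]
For every epoch $(r,s)$, add two timed arcs. The arc $(u_r,p_s)$ is a source during that epoch, with the level $\theta$ of the removed source. Afterwards it is an ordinary arc of cost $-0.1$. The arc $(q_s,\bar u_r)$, of cost $0$, appears just after that epoch.

In epoch $(r,s)$ we define $\varphi$ at $p=p_{s'}$ and $q=q_{s'}$ by the following table, which also lists a path of constant level.
\[
\begin{array}{c|c|c|c|c}
&\varphi(p)&\varphi(q)&\text{path}&\text{level}\\\hline
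s'<s&0.4&-0.3&u_r,p,q,\bar u_r&0.3\\
s'=s&\varphi(o)+2(1-\theta)&\varphi(o)+1-\theta&u_r,p,q,o&\theta\\
s'>s&-0.4+\varphi(o)/3&-0.2+2\varphi(o)/3&0,p,q,o&1.2+\varphi(o)/3
\end{array}
\]
The first path is balanced by returning through the cycles of Step~2. The second, preceded by the half cycle from $0$ to $u_r$, leads from $0$ to $o$ with maximal level $\theta$ and contains one source. It can be substituted for the removed source in every cycle. Hence its three arcs, and all ordinary arcs of the converter, are balanced. The third path is balanced by returning through the converter.

All nodes are now strongly connected by arcs of level at most $1.21$. The remaining arcs have level at least $1.29$ and are balanced by (B2). Indeed, $(0,p)$ has level at least $1.59$ for $s'\le s$, and $(q,o)$ has level $1.3+\varphi(o)$ for $s'<s$. The arcs $(u_{r'},p)$ and $(q,\bar u_{r'})$ with $r'<r$ have level at least $2.4$, and the superseded arcs of Step~2 at least $6$. We also record that each active source $(u,v)$ satisfies
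\begin{equation}\label{eq:saturated}
-0.1-\varphi(u)+\varphi(v)<0.
\end{equation}

\emph{Step 4.} We add nodes that display the current triple $(r,s,t)$; these have no mirror images. Consider the three families $(u_r)_r$, $(q_s)_s$ and $(z_t)_t$, where the $q_s$ belong to one fixed source. For each family there is a fixed threshold such that $\varphi$ exceeds it by at least $\eta$ at the member with the current index, and lies at least $\eta$ below it at the other members.

Each family has at most $n$ members. By the greedy Gilbert--Varshamov construction, we can label them by words in $\{0,1\}^D$, with a common $D\le C\log n$, so that any two differ in at least $D/4$ places. Flipping coordinates, we may assume that one word consists of ones. For each family and each coordinate, let $Z\ne\emptyset$ be the set of members with a one in that coordinate. Add a \emph{display node} $w$, with permanent arcs $(x,w)$, $x\in Z$, and $(w,0)$, all of cost $3$. Set
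\[
\varphi(w)=\tfrac12\max_{x\in Z}\varphi(x).
\]
The arc $(w,0)$ and the arc from a maximizer have level $3-\varphi(w)\in[2.9,4.5]$, and the other new arcs at $w$ have at least this level. So $\varphi$ remains balanced. For two distinct triples $(r,s,t)$, the values of $\varphi$ differ by at least $\eta$ at $D/4$ or more of the $3D$ display nodes.

Altogether, $|\varphi|\le13$, all levels are positive, and the arcs of level at most $4.5$ connect all nodes strongly.

\emph{Step 5.} We now define the transport problem. Let $\X$ be the set of nodes, and let $\Y$ be the disjoint union of $\X$ and the set of timed arcs. If $y$ is a node, set $h(y)=y$ and let $c(x,y)$ be the cost of the permanent arc $(x,y)$ whenever there is one. If $y=(u,v)$ is a timed arc, set $h(y)=v$ and let $c(u,y)$ be its cost as an ordinary arc. Set $c(h(y),y)=0$, and $c=40$ on all remaining pairs.

Number the epochs $k=1,\dots,n_1n_2$. Let $\nu_K$ be proportional to the weights
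\[
\begin{array}{ll}
1&\text{at the node }0,\\
1/(3D)&\text{at each display node},\\
1/K&\text{at every other node},\\
\exp(-2\alpha_iK^{2k})&\text{at a timed arc that is a source of group $i$ in epoch }k,\\
\exp(-K^{2k+1})&\text{at a timed arc that appears between epochs $k$ and }k+1,
\end{array}
\]
where $0\le k\le n_1n_2$ in the last line. Let $\mu_K=h_\#\nu_K$. For an epoch $k$ and a time $t\in T$, take
\[
\eps_K=\Big(1+\frac t{2\Lambda}\Big)K^{-2k}.
\]
In the notation of Lemma~\ref{le:limit}, we then have $\theta(y)=0$ for the nodes and for the timed arcs that are ordinary in epoch $k$, and $\theta(y)=\infty$ for those still absent. For the active sources, $\theta(y)$ equals \eqref{eq:sourcelevel}.

If $\theta(y)=0$, the minimum in $\varphi^c(y)$ is attained at $h(y)$, because all levels are positive and $|\varphi|\le13$. If $y=(u,v)$ is an active source, it is attained at $u$ by \eqref{eq:saturated}, so that $I(u,y)=\theta(y)$. The arcs and levels in Lemma~\ref{le:limit} are thus those of our network, together with arcs of cost $40$. The latter have level at least $14$ and are balanced as in (B2). The lemma applies and yields
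\[
f_K(w)-f_K(0)\to\varphi(w)\quad\text{for every display node }w.
\]

\emph{Step 6.} Consider two distinct triples, with functions $\varphi,\varphi'$ and potentials $F_K,F'_K$. As $\mu_K(0)\to1/2$ and $\mu_K(w)\to1/(6D)$, the triangle inequality gives
\begin{align*}
\liminf_K\|F_K-F_K'\|&\ge\liminf_K\inf_{b\in\R}\|f_K-f'_K-b\|_{L^1(\mu_K)}\\
&\ge\frac1{6D}\sum_w|\varphi(w)-\varphi'(w)|\ge\frac{\eta}{24}.
\end{align*}
There are finitely many triples, and $(\mu_K,\nu_K,c)$ does not depend on the triple. For one large $K$, we therefore obtain an $\eta/25$-separated set of
\[
n_1n_2Q^d\ge Q^{d-1}\min\{m,n^2\}/(Cd)
\]
potentials. Replacing $c$ by $(c+1)/41\in[0,1]$ and $\eps$ by $\eps/41$ divides the distances by $41$.

Finally, if $C_0$ is large, the number of nodes is at most
\[
Cd^4Q^{d+1}+400n_1+4d(Q+1)n_2+3D\le n/2.
\]
As $nn_1\le2m$, the number of timed arcs is $4n_1+4d(Q+1)n_1n_2\le m/2$. The instance has size $(n,m)$.
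\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b),(c)]
For~(b), take $Q=2$ and the largest $d$ allowed in Proposition~\ref{pr:example}. Then $d\le C\log n$ and $2^d\ge n/(C\log^4n)$, which gives the claim. For~(c), fix $d\ge8$ with $2/(d+1)<\kappa$ and take the largest admissible $Q$. Then $Q^{d-1}$ is at least a $d$-dependent multiple of $n^{1-2/(d+1)}$.
\end{proof}

\section{Proof of the Upper Bound}\label{se:upper}

We use the conventions introduced before Lemma~\ref{le:proximity}, including \eqref{eq:notation}. The claimed bound increases with $n$, and $F_\eps=c$ if $\mu$ is a point mass, so we may assume that $\mu$ has exactly $n\ge2$ atoms. We write $\beta=1/\eps$, and a dot denotes the derivative in $\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{Step 1.} We begin by differentiating the Schr\"odinger equations, as in \cite{CSM,Del}. After eliminating $g_\eps$ by means of $\sum_iP_i=1$, the equations $\int P_i\,d\nu=\mu_i$ for $f_\eps$ have the Jacobian $\beta\int(\operatorname{diag}P-PP^\top)\,d\nu$. It is positive definite modulo constants, so the potentials are smooth in $\eps$. As $\dot\ell_i=\beta(\dot f_i+\dot g-\ell_i)$, we find
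\begin{equation}\label{eq:gdot}
\dot g=\sum_iP_i(\ell_i-\dot f_i)
\end{equation}
and, for every nonempty $S\subsetneq\X$,
\begin{equation}\label{eq:cut}
\int\sum_{i\in S,\,j\notin S}P_iP_j(\dot f_i-\dot f_j)\,d\nu=\int\sum_{i\in S,\,j\notin S}P_iP_j(\ell_i-\ell_j)\,d\nu.
\end{equation}
Let $s=\sum_{i\in S}P_i$ and $W=\int s(1-s)\,d\nu$. Write the right-hand side of \eqref{eq:cut} as $W\gamma(S)$, and let $\mu_*(S)=\min\{\mu(S),\mu(S^c)\}$.

For fixed $\eps$, order the indices so that $\dot f_1\ge\dots\ge\dot f_n$, and let $S_k=\{1,\dots,k\}$. Then \eqref{eq:cut} yields $\dot f_k-\dot f_{k+1}\le\gamma(S_k)$. For a $\mu$-median $b$ of $\dot f$, it follows that $\|\dot f-b\|_{L^1(\mu)}\le\sum_k\mu_*(S_k)\gamma(S_k)$. Since $\sum_iP_i\ell_i\ge0$, we conclude from \eqref{eq:gdot} that
\begin{equation}\label{eq:speed}
\|\dot F_\eps\|\le H(\pi_\eps|\mu\otimes\nu)+2\sum_{k=1}^{n-1}\mu_*(S_k)\gamma(S_k).
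\end{equation}
Integrating \eqref{eq:gdot} also shows that $H(\pi_\eps|\mu\otimes\nu)=\dot I_\eps$. This term contributes at most $1$ to the length.

\emph{Step 2.} The Schr\"odinger equations give $|f_i-f_j|\le1$. Thus $|\ell_i-\ell_j|\le2\beta$, and as $\sum_i\mu_ie^{\ell_i}=1$, also $|\ell_i|\le2\beta$. In particular,
\begin{equation}\label{eq:trivial}
\gamma(S)\le2\beta.
\end{equation}
We have $W\gamma(S)=\int\sum_iP_i(\1_S(i)-s)\ell_i\,d\nu$, and this integral vanishes if $\ell_i$ is replaced by $1-e^{-\ell_i}$. For $\eps\ge1$ we have $|\ell_i-1+e^{-\ell_i}|\le C\beta^2$, and hence $\gamma(S)\le C\beta^2$. So the range $\eps\ge1$ contributes at most $Cn$ to the length. From now on, $\eps\le1$.

\emph{Step 3.} We introduce monotone quantities that pay for the motion of the potentials. For $i\ne j$ and $t>0$, let $\Delta_{ij}=c(j,\cdot)-c(i,\cdot)$ and
\[
w_{ij}(a)=-\log\nu_i\{\Delta_{ij}\le a\},\qquad D_{ij}(t)=\min\Big\{5,\ \inf_{a\in\R}\big[a+t\,w_{ij}(a)\big]\Big\}.
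\]
Each $D_{ij}$ is concave and nondecreasing, with values in $[-1,5]$. Set
\[
E=E(\eps)=1+\beta\max_{i\ne j}\big[D_{ij}((n+1)\eps)-D_{ij}(\eps/4)\big].
\]
We claim that for every $S$,
\begin{equation}\label{eq:claim}
\mu_*(S)\gamma(S)\le C\min\{\beta,\ E+n\log n\}.
\end{equation}
This follows from \eqref{eq:trivial} if $E\ge\beta$ or $\mu_*(S)\le e^{-\beta}$, so we exclude both cases. Then $W\ge\mu(S)\mu(S^c)e^{-4\beta}\ge e^{-6\beta}$.

Call $i$ \emph{light} if $D_{ij}((n+1)\eps)=5$ for some $j\ne i$, and \emph{heavy} otherwise. In the light case, $E<\beta$ implies $D_{ij}(\eps/4)>4$. Taking $a=1$ in the infimum, we obtain
\begin{equation}\label{eq:light}
\mu_i\le e^{-12\beta}\le W^2\quad\text{for light }i.
\end{equation}

\emph{Step 4.} We show that for $i,j$ on opposite sides of $S$,
\begin{equation}\label{eq:reverse}
\|P_j\|_{L^2(\nu_i)}\le3e^{4E}(4n^3)^{2n}\,W.
\end{equation}
For light $i$ this follows from \eqref{eq:light}. Let $i$ be heavy and write $D=D_{ij}(\eps/4)$ and $\xi=\beta(D-\Delta_{ij})$. There is a constant $\rho>0$ such that $P_j=\rho e^\xi P_i$ on $\Y$. The definition of $D$ gives $\nu_i\{\xi\ge r\}\le e^{-4r}$ for $r\ge0$. Therefore $\int e^{2\xi}d\nu_i\le2$ and
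\begin{equation}\label{eq:L2}
\|P_j\|_{L^2(\nu_i)}\le\sqrt2\,\rho.
\end{equation}
As $i$ is heavy, there is $a$ with
\[
a+(n+1)\eps\,w_{ij}(a)\le D+\eps E\le a+\tfrac\eps4w_{ij}(a)+\eps E.
\]
Hence $a\le D+\eps E$ and $w_{ij}(a)\le E/n$, so that
\begin{equation}\label{eq:heavy}
\mu_i\ge\nu_i\{\xi\ge-E\}\ge e^{-E/n}.
\end{equation}
Apply Lemma~\ref{le:proximity} with $t=e^{-E/n}/2$. On a set of $\nu_i$-measure at least $t$, we then have both $\xi\ge-E$ and $P_i\ge e^{-E}(4n^3)^{-n}$. Consequently,
\[
W\ge\int P_iP_j\,d\nu_i=\rho\int e^\xi P_i^2\,d\nu_i\ge\tfrac12\rho\,e^{-4E}(4n^3)^{-2n}.
\]
Together with \eqref{eq:L2}, this proves \eqref{eq:reverse}.

\emph{Step 5.} For $i\in S$ we have $\ell_i\le\log s+\log(1/\mu_i)$, and Jensen's inequality gives $\sum_{j\notin S}P_j\ell_j\ge(1-s)\log(1-s)$. Thus
\begin{equation}\label{eq:split}
\gamma(S)\le\frac1W\int s(1-s)\log\frac s{1-s}\,d\nu+\sum_{i\in S}q_i\log\frac1{\mu_i},
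\end{equation}
where $q_i=W^{-1}\int(1-s)P_i\,d\nu$. These weights sum to one, so the heavy indices contribute at most $E$, by \eqref{eq:heavy}. For light $i$, \eqref{eq:light} gives $q_i\le\mu_i/W\le\sqrt{\mu_i}$. The light indices thus contribute at most $n$.

For the first term, we work on $(\X\times\Y,\pi_0)$. Set $(\sigma,u)=(1,1-s)$ on $S\times\Y$ and $(\sigma,u)=(-1,s)$ on $S^c\times\Y$. Then $\int\sigma u\,d\pi_0=\mu(S)-\int s\,d\nu=0$, and the first term in \eqref{eq:split} is the one estimated in Lemma~\ref{le:entropy}. Moreover, $u(i,\cdot)$ is the sum of the $P_j$ with $j$ on the side opposite to $i$. So \eqref{eq:reverse} yields $\log(U/W)\le4E+Cn\log n$, and \eqref{eq:claim} follows.

\emph{Step 6.} By \eqref{eq:speed}, Step~2 and \eqref{eq:claim},
\begin{equation}\label{eq:length}
\Len(\mu,\nu,c)\le Cn+Cn\int_0^1\min\{1/\eps,\ E(\eps)+n\log n\}\,d\eps.
\end{equation}
Let $D^*=\max_{i\ne j}D_{ij}'$. We have $\int_0^1\min\{1/\eps,1+n\log n\}\,d\eps\le C\log n$, and by Fubini's theorem,
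\[
\int_0^1(E(\eps)-1)\,d\eps\le\int_0^1\int_{\eps/4}^{(n+1)\eps}D^*(t)\,dt\,\frac{d\eps}\eps\le\log(4n+4)\int_0^{n+1}D^*(t)\,dt.
\]
It remains to bound the last integral by $C\min\{m,n^2\}$. It is at most $6n^2$, as each $D_{ij}$ increases by at most $6$.

If $m<\infty$, choose $\pi_0$ to be a vertex of $\Pi(\mu,\nu)$, so that it has at most $2m$ atoms. Then $D_{ij}$ is piecewise affine. Each nonzero slope has the form $w=-\log\pi_0(B)$ for a set $B$ of atoms, and occurs only at points $t\le6/w$. If the largest atom in $B$ has mass $e^{-w'}$, then $w'-\log(2m)\le w\le w'$. Hence $w\le\log(2m)$ or $w\in[w'/2,w']$. The slopes $w\ge1$ therefore meet at most $Cm$ dyadic intervals $[2^k,2^{k+1})$. Each such interval contributes at most $2^{k+1}\cdot6\cdot2^{-k}=12$ to the integral, and the slopes below one contribute at most $n+1\le2m$.
\end{proof}

\section{Quadratic Cost and Rational Masses}\label{se:remarks}

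\begin{remark}\label{rk:quadratic}
The lower bounds hold for the quadratic cost in $\R^{n+1}$, if the normalization $0\le c\le1$ is replaced by the requirement that $c$ have oscillation at most one on the product of the supports. Indeed, send $i\in\X$ to the $i$-th unit vector and $y\in\Y$ to
\[
\Big(-\tfrac12c(\cdot,y),\ \sqrt{n-\tfrac14|c(\cdot,y)|^2}\Big).
\]
The squared distance between these points is $n+1+c(i,y)$, and adding a constant to the cost does not affect $F_\eps-F_{\eps'}$.
\end{remark}

\begin{remark}\label{rk:rational}
Suppose that all masses of $\mu$ and $\nu$ are multiples of $1/M$, where $M\ge3$. The vertices of $\Pi(\mu,\nu)$ then have the same property, so that $D^*\le\log M$ and $E\le1+(n+1)\log M$. Now \eqref{eq:length} gives
\[
\Len(\mu,\nu,c)\le Cn(\log n+\log\log M).
\]
For fixed $\kappa>0$ and large $n$, a length of $n^{1+\kappa}$ thus requires $\log\log M\ge n^\kappa/C$. In this sense, the extreme separation of the masses in Section~\ref{se:lower} is necessary.
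\end{remark}

\end{document}
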